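# Sharp rates of prediction for query by committee

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund, Seung, Shamir and Tishby showed that the error of the two-member committee filter decreases exponentially when the concept class has finite VC dimension $d$ and each query gains at least $c$ nats in expectation. We sharpen their theorem under the same assumptions. After $m$ inputs the expected error is $O(d/(c^2m))$, with no logarithmic factor. It is also $O(c^{-2}e^{-c\bar n/d})$, where $\bar n$ is the mean number of queries. Examples attain each bound up to a constant factor. We then drop the assumption on the VC dimension, and show that the committee is within constant factors of the best learner that may ask arbitrary yes/no questions. For a fixed number of queries and small $c$, we show that the original exponent needs a logarithmic correction, and we determine its order.

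## 1 Introduction

A query filter reads a stream of random inputs and asks for the labels of only a few [CAL90]. It therefore spends two resources, inputs and labels. How much accuracy is lost by discarding most of the labels? How much of the information in the remaining ones is useful for prediction?

For the "query by committee" filter of [SOS92], the basic answer is Theorem 1 of Freund, Seung, Shamir and Tishby [FSST93]. It assumes VC dimension $d<\infty$ and expected information gain at least $c$ per query, and bounds the error after $n$ queries by

$$\left(3+O(e^{-c_1n})\right)\frac nd\exp\left(-\frac{cn}{2(d+1)}\right). \tag{1}$$

The journal version [FSST97] is the closest earlier work. At fixed confidence it reaches error $\epsilon$ with $O((d/c)\log m)$ queries, from a number $m$ of inputs that exceeds $d/(c\epsilon)$ by logarithmic factors. Later papers reworked the analysis [Gil06], made the filter practical [GNT05], and extended it to other kinds of feedback [TD18]. Other algorithms have been analyzed through the star number [HY15] and the splitting index [TD17], which are hypotheses of a different kind.

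We prove three results about the unmodified filter.

* Theorem 1 removes the logarithmic factors from the number of inputs. For constant $c$, the committee obeys the same $O(d/m)$ error bound as a learner that sees every label [HKS91].
* Theorem 2 shows that the error after $n$ queries almost surely decays with exponent at least $c/d$. It also bounds the expected error, with a prefactor independent of $n$.
* Theorem 3 replaces the VC dimension by the rate-distortion function of the prior, which also limits every other learner.

We use the Bayesian model of [HKS91]. The target $f:X\to\{0,1\}$ is drawn from a prior $\mathcal P$ on a class $C$, with $f(x)$ jointly measurable. Inputs $x_1,x_2,\ldots$ are drawn independently from $\mathcal D$. The filter queries an input when two independent draws from the posterior disagree on it. Logarithms are natural, and $\mathcal H(\chi)=-\chi\ln\chi-(1-\chi)\ln(1-\chi)$.

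Let $\mathcal F_t$ be the history after $t$ inputs and $V_t$ the version space. Put

$$\chi_t(x)=\Pr(f(x)=1\mid\mathcal F_t),\qquad u_t=2\chi_t(1-\chi_t)\le\mathcal H(\chi_t).$$

We may assume that $x_t$ is queried when $U_t<u_{t-1}(x_t)$, where the $U_t$ are independent and uniform on $[0,1]$. Given the *stream* $\omega=(x_t,U_t)_{t\ge1}$, the filter is deterministic. The posterior is therefore $\mathcal P(\cdot\mid V_t)$, whether or not we also condition on $\omega$. Define

$$\epsilon_t(A)=\int_Au_t\,d\mathcal D,\qquad \epsilon_t=\epsilon_t(X),\qquad i_t=\int u_t\,\mathcal H(\chi_t)\,d\mathcal D .$$

Then $\epsilon_t$ is the prediction error of a committee member given $\mathcal F_t$. It is also the probability that the next input is queried. Since $\chi_t(x)$ is a martingale, each $\epsilon_t(A)$ is a supermartingale.

The expected information gain of the next query is $i_t/\epsilon_t$. We say that the filter has *gain at least $c$*, where $0<c\le\ln2$, if almost surely $i_t\ge c\epsilon_t$ for all $t$. This is the hypothesis of [FSST93]. It is inherited by almost every posterior, regarded as a new prior.

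Section 2 uses the high-low game to show what a general bound can achieve. Section 3 proves the three theorems, section 4 gives two lower bounds, and section 5 lists what remains open.

## 2 The high-low game as a benchmark

In the $d$-dimensional high-low game of [FSST93], $w$ is uniform on $[0,1]^d$. The input $(j,x)$ is uniform on $\{1,\ldots,d\}\times[0,1]$, and its label is 1 when $w_j<x$. The VC dimension is $d$, and every version space is a box. Whatever the past, the split $\chi$ made by the next query has density $6\chi(1-\chi)$, so the gain is exactly $c=7/12$.

A box with sides $\ell_1,\ldots,\ell_d$ has error $\sum_j\ell_j/(3d)$. The inequality of arithmetic and geometric means gives $\epsilon_t\ge\mathcal P(V_t)^{1/d}/3$. If $\bar n$ is the mean number of queries among $m$ inputs, then $\mathbf E\ln\mathcal P(V_m)=-c\bar n$. By Jensen's inequality,

$$\mathbf E\epsilon_m\ge\tfrac13e^{-c\bar n/d}. \tag{2}$$

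Similarly, by the law of large numbers, the error after $n$ queries is almost surely at least $e^{-(c/d+o(1))n}$. Thus the exponent $c/d$ cannot be replaced by a larger multiple of itself, in any dimension.

## 3 The committee filter: from information to prediction

### 3.1 The error after a given number of inputs

The argument of [FSST93] compares the information in the queries with the information in all $m$ labels, which is at most $d\ln(em/d)$. Taken in expectation, it gives $\mathbf E\epsilon_m\le\frac d{cm}\ln\frac{em}d$. The logarithm appears because all inputs are counted, including those whose labels are almost certain.

We make the comparison only on a region where the committee is currently divided, and only for a short time. Few inputs land there, so their labels hold little information, and the disagreement in the region must soon disappear. We then choose a new region. Localized counting is familiar from the study of disagreement regions (see [Han16]), and mean disagreement is used as a measure of progress in [TD17].

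Throughout, $K=90000$. We have not tried to optimize it.

**Theorem 1** *Let $C$ have VC dimension $1\le d<\infty$, and let the filter have gain at least $c$. Let $m\ge d$, and let $\bar n$ be the mean number of queries among the first $m$ inputs. Then*

$$\mathbf E\epsilon_m\le\frac{Kd}{c^2m},\qquad \bar n\le\frac dc\ln\frac{em}d,\qquad \mathbf E\epsilon_m\le\frac{eK}{c^2}\,e^{-c\bar n/d}. \tag{3}$$

For the high-low game, the last bound matches (2) within an absolute constant, for all $d$ and $m\ge d$.

We use Sauer's lemma [Sau72], which says that $C$ induces at most $\sum_{j\le d}\binom kj$ labelings on $k$ points. This number is at most $y^{-d}(1+y)^k$ for $0<y\le1$, and at most $(ek/d)^d$ for $k\ge d$. The next two lemmas need no assumption on the gain.

**Lemma 1** *If $\mathcal D(A)\le s$ and $\ell s\ge d$, then*

$$\sum_{t=0}^{\ell-1}\mathbf E\int_Au_t\,\mathcal H(\chi_t)\,d\mathcal D\le d\ln\frac{e\ell s}d .$$

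*Proof.* Let $Y$ list the labels of those $k$ inputs among the first $\ell$ that lie in $A$. Let $O_t$ be the label received at step $t$, or a blank if there is no query. By the chain rule,

$$H(Y\mid\omega)\ge\sum_{t=1}^{\ell}I(Y;O_t\mid\omega,O_1,\ldots,O_{t-1}).$$

The conditioning determines whether $x_t$ lies in $A$ and is queried. When it does both, $O_t$ is a function of $Y$ and has entropy $\mathcal H(\chi_{t-1}(x_t))$. So the $t$th term is at least $\mathbf E\int_Au_{t-1}\mathcal H(\chi_{t-1})\,d\mathcal D$.

Sauer's lemma gives $H(Y\mid\omega)\le d\ln(1/y)+y\,\mathbf Ek$, and $\mathbf Ek\le\ell s$. Take $y=d/(\ell s)$. ∎

**Lemma 2** *For every prior on $C$ with $i_0>0$ there is an integer $\ell\ge1$ such that*

$$\mathbf E\epsilon_\ell\le\epsilon_0-\frac{2\ell\, i_0^2}{Kd}.$$

*Proof.* For $j\ge1$ let

$$A_j=\{x:2^{-j-1}<\min(\chi_0(x),1-\chi_0(x))\le2^{-j}\},\qquad\eta_j=\epsilon_0(A_j).$$

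On $A_j$ we have $\mathcal H(\chi_0)\le(j+1)2^{-j}$, so $i_0\le\sum_j(j+1)2^{-j}\eta_j$. Also

$$\sum_{j\ge1}(j+1)\sqrt{j+2}\;2^{-j/2}\le\frac16\sum_{j\ge1}(j+1)(j+11)2^{-j/2}<30 .$$

Hence some $j$ satisfies

$$\eta_j^2\ge\frac{(j+2)2^j}{900}\,i_0^2. \tag{4}$$

Fix this $j$. Since $u_0>2^{-j-1}$ on $A_j$, we have $\mathcal D(A_j)\le s:=2^{j+1}\eta_j$. Choose

$$\ell=\left\lceil\frac{24(j+2)2^jd}{\eta_j}\right\rceil\le\frac{25(j+2)2^jd}{\eta_j}. \tag{5}$$

For $t<\ell$, use $\mathcal H(\chi_t)\ge u_t$, the Cauchy–Schwarz inequality and the supermartingale property to get

$$\mathbf E\int_{A_j}u_t\mathcal H(\chi_t)\,d\mathcal D\ge\frac{(\mathbf E\epsilon_t(A_j))^2}s\ge\frac{(\mathbf E\epsilon_\ell(A_j))^2}s .$$

Put $z=\ell s/d$ and $k=j+2\ge3$, so that $z\ge3k4^k$. Lemma 1 gives $(\mathbf E\epsilon_\ell(A_j))^2\le s^2\ln(ez)/z$. The function $\ln(ez)/z$ decreases for $z\ge1$, and $1+\ln(3k)+k\ln4\le3k$. Thus $\ln(ez)/z\le4^{-k}$, and

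$$\mathbf E\epsilon_\ell(A_j)\le s2^{-k}=\eta_j/2 .$$

The expected error outside $A_j$ does not increase. By (5) and then (4),

$$\epsilon_0-\mathbf E\epsilon_\ell\ge\frac{\eta_j}2\ge\frac{\ell\,\eta_j^2}{50(j+2)2^jd}\ge\frac{\ell\, i_0^2}{45000\,d}.\qquad∎$$

*Proof of Theorem 1.* Let $\kappa=2c^2/(Kd)$ and $\phi_m(\epsilon)=2\epsilon/(1+\kappa m\epsilon)$. This function is increasing and concave in $\epsilon$. We prove $\mathbf E\epsilon_m\le\phi_m(\epsilon_0)$ by induction on $m\ge0$, simultaneously for all priors with gain at least $c$.

The case $\epsilon_0=0$ is trivial. Otherwise Lemma 2 supplies $\ell\ge1$ with

$$0\le\mathbf E\epsilon_\ell\le\epsilon_0(1-\kappa\ell\epsilon_0)\le\frac{\epsilon_0}{1+\kappa\ell\epsilon_0}.$$

In particular $\kappa\ell\epsilon_0\le1$. If $m<\ell$, then $\phi_m(\epsilon_0)\ge\epsilon_0\ge\mathbf E\epsilon_m$. If $m\ge\ell$, apply the induction hypothesis to the posterior at time $\ell$, and then Jensen's inequality:

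$$\mathbf E\epsilon_m\le\mathbf E\phi_{m-\ell}(\epsilon_\ell)\le\phi_{m-\ell}\left(\frac{\epsilon_0}{1+\kappa\ell\epsilon_0}\right)=\phi_m(\epsilon_0).$$

Since $\phi_m\le2/(\kappa m)$, the first bound follows.

Lemma 1 with $A=X$ gives $c\bar n=c\sum_{t<m}\mathbf E\epsilon_t\le d\ln(em/d)$. This second bound is the comparison made in [FSST93]. Eliminating $m$ between the two gives the third. ∎

### 3.2 The error after a given number of queries

When the number of queries is fixed in advance, we must allow for runs in which the labels are unusually predictable. Such runs do not affect the typical rate, but they can dominate the mean error. We control them through the moments of $\mathcal P(V_t)$.

Let $\sigma_n$ be the time of the $n$th query, and let $\epsilon^{(n)}=\epsilon_{\sigma_n}$. If $\sigma_n=\infty$, then almost surely $\epsilon_t$ is eventually zero, and we set $\epsilon^{(n)}=0$. Define $p\le1/2$ by $\mathcal H(p)=c$, and put

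$$L=\ln\frac1p,\qquad\lambda_\alpha=p^{1+\alpha}+(1-p)^{1+\alpha},\qquad\Lambda=\max_{0\le\alpha\le1}\frac{\ln(1/\lambda_\alpha)}{1+(d+1)\alpha}.$$

**Theorem 2** *Under the assumptions of Theorem 1, almost surely*

$$\limsup_{n\to\infty}\frac1n\ln\epsilon^{(n)}\le-\frac cd .$$

*Moreover, for every $n$,*

$$\mathbf E\epsilon^{(n)}\le\frac{6K}{c^2}\,e^{-\Lambda n},\qquad\text{and}\qquad\Lambda\ge\frac c{(\sqrt{d+1}+\sqrt L)^2}. \tag{6}$$

The high-low game attains the first bound. The lower estimate for $\Lambda$ is asymptotic to $c/d$ as $d\to\infty$. It is asymptotic to $c/\ln(1/c)$ as $c\to0$ with $d$ fixed, and section 4.2 shows that this order is correct.

*Proof.* Fix $0<\alpha\le1$. A query with split $\chi$ multiplies $\mathcal P(V)^\alpha$, in expectation, by $\psi(\chi)=\chi^{1+\alpha}+(1-\chi)^{1+\alpha}$. We claim that $\psi$ is a decreasing concave function of $\mathcal H(\chi)$. Writing $(1-\chi)/\chi=e^{2y}$ with $y>0$, we find

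$$-\frac{d\psi}{d\mathcal H}=\frac{(1+\alpha)\sinh\alpha y}{y\,(2\cosh y)^\alpha}.$$

The logarithmic derivative of the right side is $\alpha\,(\coth\alpha y-1/(\alpha y)-\tanh y)$. This is nonpositive, because $\coth v-\tanh v=2/\sinh2v\le1/v$ and $\alpha\le1$. As $\mathcal H$ decreases in $y$, the claim follows. Jensen's inequality, applied at each query, now gives

$$\mathbf E\left[\mathcal P(V_{\sigma_n})^\alpha;\ \sigma_n<\infty\right]\le\lambda_\alpha^n .$$

Let $m\ge d$ and fix $\omega$. The targets with $\sigma_n\le m$ form a disjoint union of possible version spaces $V=V_{\sigma_n}$. Each is determined by the labels of the first $m$ inputs, so there are at most $S=(em/d)^d$ of them. By Hölder's inequality,

$$\sum_V\mathcal P(V)\le\Big(S^\alpha\sum_V\mathcal P(V)^{1+\alpha}\Big)^{1/(1+\alpha)}.$$

Averaging over $\omega$ and using concavity gives $\Pr(\sigma_n\le m)\le(S^\alpha\lambda_\alpha^n)^{1/(1+\alpha)}$.

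For $r\ge1/n$ choose $m=\lfloor de^{rn-1}\rfloor$. Then $S\le e^{drn}$. Using optional stopping and Theorem 1 for the second inequality, we obtain

$$\Pr(\sigma_n\le m)\le\left(e^{\alpha dr}\lambda_\alpha\right)^{n/(1+\alpha)},\qquad\mathbf E[\epsilon^{(n)};\,\sigma_n>m]\le\mathbf E\epsilon_m\le\frac{2eK}{c^2}e^{-rn}. \tag{7}$$

Take $r=\Lambda$ and the maximizing $\alpha$. The first bound becomes $e^{-\Lambda n}$, and adding the two proves the error bound in (6). That bound is trivial if $\Lambda n<1$.

Next, $1-e^{-v}\ge v/(1+v)$ for $v\ge0$, and $\ln\frac1{1-p}\le L$. Therefore

$$\ln\frac1{\lambda_\alpha}\ge1-\lambda_\alpha=p(1-p^\alpha)+(1-p)\big(1-(1-p)^\alpha\big)\ge\frac{\alpha c}{1+\alpha L}. \tag{8}$$

The choice $\alpha=((d+1)L)^{-1/2}\le1$ gives the estimate for $\Lambda$.

Finally let $0<r<c/d$. By (8), $e^{\alpha dr}\lambda_\alpha<1$ for small $\alpha$. Then (7) and Markov's inequality show that $\Pr(\epsilon^{(n)}>n^2e^{-rn})$ is summable. Apply the Borel–Cantelli lemma and let $r$ increase to $c/d$. ∎

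### 3.3 Removing the VC dimension

Any accurate learner must acquire a certain amount of information about the target. Consider a random variable $Z$, jointly distributed with $f$, and a prediction rule $g(Z,x)$. The *rate-distortion function* is

$$R(\delta)=\inf\{I(f;Z):\Pr(g(Z,x)\ne f(x))\le\delta\},$$

where $x$ is drawn independently from $\mathcal D$.

Let $n^*(\epsilon)$ be the infimum of the mean number of questions over all learners that have expected error at most $\epsilon$ and may ask *arbitrary* yes/no questions about $f$. This model is studied in [KMT93, YHC10], and its connection with lossy coding is known. Let $n_{\rm QBC}(\epsilon)$ be the corresponding infimum for the committee, over finite stopping times $\tau$ with $\mathbf E\epsilon_\tau\le\epsilon$.

The new observation concerns any description $Z$ that predicts much better than the committee does. The query distribution has bounded density with respect to $\mathcal D$, so $Z$ also predicts most of the queried labels. Most of the information gained is then information about $Z$, and the supply of that is limited.

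**Theorem 3** *Let $C$ be any class, and let the filter have gain at least $c$. For every $\epsilon>0$ and every $0<\theta<1/2$ with $\mathcal H(\theta)<c$,*

$$\frac{R(\epsilon)}{\ln2}\le n^*(\epsilon)\le n_{\rm QBC}(\epsilon)\le\frac{R(2\theta\epsilon)}{c-\mathcal H(\theta)}\le\frac{\ln2}{c-\mathcal H(\theta)}\;n^*(2\theta\epsilon). \tag{9}$$

*Proof.* The first inequality is the usual coding converse. Let $Z$ consist of the learner's random choices and the answers it receives. Given the choices, the possible answer strings form a prefix-free code. So $I(f;Z)$ is at most $\ln2$ times the mean number of questions. This also gives the last inequality, and the second is immediate.

For the third, take $(Z,g)$ with $I(f;Z)<\infty$ and error at most $2\theta\epsilon$. Let $(f,Z)$ be independent of the stream. Put

$$\beta_t(x)=\Pr(g(Z,x)\ne f(x)\mid\mathcal F_t),\qquad b_t=\int\beta_t\,d\mathcal D .$$

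Then $b_t$ is a bounded martingale with $b_0\le2\theta\epsilon$. Let $\tau$ be the first time at which $2\theta\epsilon_t\le b_t$. The learner can evaluate this condition from its posterior, without observing $Z$.

Fix a history with $t<\tau$. By Fano's inequality, the label of $x$ carries information at least $\mathcal H(\chi_t(x))-\mathcal H(\beta_t(x))$ about $Z$. The query distribution has density $u_t/\epsilon_t\le1/(2\epsilon_t)$, so the mean of $\beta_t$ under it is at most $b_t/(2\epsilon_t)<\theta$. By concavity of $\mathcal H$, step $t+1$ carries information at least $\epsilon_t\,(c-\mathcal H(\theta))$ about $Z$.

The chain rule and the data processing inequality now give, for every $m$,

$$(c-\mathcal H(\theta))\;\mathbf E\sum_{t<\min(\tau,m)}\epsilon_t\le I(Z;\mathcal F_m)\le I(Z;f).$$

As $m\to\infty$, the expectation on the left increases to the mean number of queries up to time $\tau$, which is therefore finite. Before $\tau$ we have $\epsilon_t>0$, so another query eventually arrives. Hence $\tau<\infty$ almost surely. By optional stopping, $\mathbf E\epsilon_\tau\le\mathbf Eb_\tau/(2\theta)\le\epsilon$. Take the infimum over $(Z,g)$. ∎

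Let $d_R=\limsup_{\delta\to0}R(\delta)/\ln(1/\delta)$ be the rate-distortion dimension of the prior (compare [KD94]). Letting first $\epsilon$ and then $\theta$ tend to zero in (9) gives

$$\frac{d_R}{\ln2}\le\limsup_{\epsilon\to0}\frac{n_{\rm QBC}(\epsilon)}{\ln(1/\epsilon)}\le\frac{d_R}c .$$

Under the gain hypothesis, then, $O(\log(1/\epsilon))$ queries suffice *if and only if* $d_R<\infty$.

This can happen in infinite VC dimension. Give the positive integers independent fair labels, and let $\mathcal D(x)=2^{-x}$. The gain is $\ln2$, and revealing an initial segment of the labels shows that $d_R\le1$.

The theorem also applies when $d_R=\infty$. The high-low game with infinitely many coordinates, chosen with any probabilities, still has gain $7/12$. With $\theta=1/10$ we get $n_{\rm QBC}(\epsilon)\le2.7\,n^*(\epsilon/5)$.

## 4 Lower bounds on the prediction error

Two features of our bounds are invisible in the high-low game, where $c$ is a constant. They are the factor $c^{-2}$ in the first bound of (3), and the term $L$ in (6). Both are necessary.

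### 4.1 The error for a tree of linear functions

The first example applies to every filter that asks few queries and decides on each input as it arrives. It forces the learner to solve a sequence of problems in order. Related costs of working from a stream are studied in [SH16].

**Proposition 1** *Let $k\ge2$ be even, let $k^2d\le2^{d/5}$, and put $c=1/(16k)$. For every sufficiently large multiple $m$ of $k$, there is a problem of VC dimension $d$ with the following properties. The committee has gain at least $c$, and asks on average at most $2^{d/5}$ queries among $m$ inputs. Every filter that asks on average at most that many queries has expected error at least $2^{-17}d/(c^2m)$ after $m$ inputs.*

*Proof.* The condition on $k$ implies $d\ge36$. Call the nonzero vectors of $\mathbf F_2^d$ *letters*, and the strings of fewer than $k$ letters *nodes*. The target is a uniform string $w_1\ldots w_k$, with prefixes $v_j=w_1\ldots w_j$.

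An input is a pair $(v,a)$, where $v$ is a node and $a$ is uniform on $\mathbf F_2^d$. Its label is $\langle a,w_{j+1}\rangle$ if $v=v_j$, and 0 if $v$ is not a prefix of $w$. Each node has probability $s=dk/(32m)$. The remaining probability goes to a dummy input with label 0.

*Dimension.* If inputs at two different nodes can both be positive, one node is a prefix of the other. A positive label at the longer node then determines the label at the shorter one. So a shattered set lies at one node. There the concepts are linear functions, and all of these occur except at the root. The VC dimension is thus $d$.

*Gain.* Each concept is positive with probability $ks/2$, so $\epsilon_t\le ks$. The committee therefore asks on average at most $mks=dk^2/32$ queries.

Suppose $|V_t|\ge2$, and let $v$ be the longest prefix shared by more than half of $V_t$. At $v$, each linear function has posterior probability at most $1/2$. So two posterior draws give different functions with probability at least $1/2$, and then they disagree on half the inputs at $v$. Thus $u_t$ averages at least $1/4$ there, and

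$$i_t\ge\int u_t^2\,d\mathcal D\ge s/16\ge c\epsilon_t .$$

*Error.* Divide the inputs into $h=k/2$ equal phases, numbered from 0. Call a query in phase $j$ *premature* if its node equals or extends $v_{j+1}$. Put $Q=8\cdot2^{d/5}$.

The probability of more than $Q$ queries is at most $1/8$. The number of inputs at $v_j$ in phase $j$ is binomial with mean $d/16$. The probability that it reaches $d/2$ for some $j<h$ is at most $h(e/8)^{d/2}\le1/4$.

Suppose neither event occurs, but some query is premature. Then for some $q\le Q$ the following event $E_q$ occurs: query $q$ is the first premature query, and fewer than $d/2$ earlier queries were at $v_j$, where $j$ is its phase.

To bound $\Pr(E_q)$, fix the inputs, the filter's random choices and the first $q-1$ answers. These determine query $q$ and its phase $j$. Condition also on $v_j$, with fewer than $d/2$ earlier queries at it, and on the absence of earlier premature queries. The only restrictions on the rest of $w$ are that $w_{j+1}$ satisfies fewer than $d/2$ linear equations and avoids fewer than $q$ letters. So $w_{j+1}$ is uniform on at least $2^{d/2}-Q$ letters, and at most one of them makes query $q$ premature. Hence

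$$\sum_{q\le Q}\Pr(E_q)\le\frac Q{2^{d/2}-Q}\le\frac18 .$$

With probability at least $1/2$, then, no query is premature. This event, and the labels received on it, depend on $w$ only through $v_h$. The later letters remain independent and uniform. At each of $v_h,\ldots,v_{k-1}$, any predictor therefore errs on an expected fraction at least $(2^{d-1}-1)/2^d\ge1/4$ of the inputs. Its expected error is at least

$$\frac12\cdot\frac k2\cdot\frac s4=\frac{dk^2}{512\,m}=\frac{2^{-17}d}{c^2m}.\qquad∎$$

### 4.2 The error for blocks of singletons

A query with $\chi=1/N$ gains about $(\ln N)/N$ nats, mostly from its unlikely answer. Yet $n$ such queries all receive the likely answer with probability about $e^{-n/N}$. The next example sustains this behavior indefinitely, while keeping the gain bound in *every* version space.

**Proposition 2** *For arbitrarily small $c$ there is a problem of VC dimension at most 2 and gain at least $c$, and a constant $B>0$, such that for infinitely many $n$*

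$$\mathbf E\epsilon^{(n)}\ge B\exp\left(-\frac{180\,cn}{\ln(1/c)}\right).$$

It follows that (1), read as a bound on the expected error after exactly $n$ queries, fails for sufficiently small $c$, whether $c$ is in bits or nats. To our recollection, [Gil06] already redoes the concentration step of [FSST97] with a smaller exponent, so we claim no priority for noticing that this step needs care.

*Proof.* Let $N$ be large and $W=\lfloor\frac12N\ln N\rfloor$. Inputs and targets are nonnegative integers, grouped into blocks $b(x)=\lfloor x/W\rfloor$. Let $f_w(x)=1$ exactly when $x=w$ or $b(x)>b(w)$. No increasing triple receives the labels $1,1,0$, so the VC dimension is at most 2. With $q=1-e^{-1/N}\ge1/(N+1)$, set

$$\mathcal P(w)=qe^{-w/N},\qquad\mathcal D(x)=\frac{1-N^{-5}}W\,N^{-5b(x)}.$$

*Version spaces.* Let $V$ be a version space with at least two elements, let $\mu$ be its posterior, and let $a=\min V$. Suppose $V$ contains some $w$ with $b(w)\ge b(a)+2$. Then $f_a$ and $f_w$ can agree only on inputs with $b(x)\le b(a)$ or $b(x)\ge b(w)$. Wherever they agree, every concept of block $b(a)+1$ agrees with them, so that whole block lies in $V$.

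In all cases, then, the second element of $V$ is less than $a+2W$, and has mass at least $\mu(a)/N$. Also $\mu(a)\ge q$, since the prior is geometric. Therefore

$$\frac1{N+1}\le\mu(a)=\max_w\mu(w)\le\frac N{N+1}.$$

This gives $u(a)\ge1/N$, so the error is at least $\mathcal D(a)/N$.

Call the block of $a$ *current*. We have $\chi(x)=0$ in earlier blocks and $\chi(x)=\mu(x)$ in the current one. Later blocks have total probability at most $2WN^{-5}\mathcal D(a)$. So the next query lies outside the current block with probability at most $WN^{-4}\le N^{-2}$.

*Gain.* Call $w\in V$ *light* if $\mu(w)<q/4$, and *heavy* otherwise. The light elements form a final segment of $V$, and summing a geometric series shows that their mass $\nu$ is at most $1/4$.

If the current block has no light element, every query in it is heavy. Otherwise all heavy elements lie in this block. They contribute at least $(1-\nu)\nu\ge3\nu/4$ to the sum of $\mu(x)(1-\mu(x))$ over the block, and the light ones contribute at most $\nu$. In either case, the query is a heavy element of the current block with probability at least $\frac37(1-N^{-2})\ge\frac13$.

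Such a query has $\min(\chi,1-\chi)\ge1/(5N)$. The gain is therefore at least $c:=(\ln N)/(15N)$.

*Error.* Let $n=kW$. With probability $e^{-n/N}$ the target satisfies $w\ge n$. Given this, the first $n$ queries all fall in the block current at the time with probability at least $(1-N^{-2})^n$. Each of them is then negative and removes exactly one concept, leaving $V=\{n,n+1,\ldots\}$. For large $N$,

$$\mathbf E\epsilon^{(n)}\ge e^{-n/N}(1-N^{-2})^n\,\frac{N^{-5k}}{2WN}\ge\frac{e^{-12n/N}}{2WN}.$$

Finally, $12/N=180c/\ln N\le180c/\ln(1/c)$ for large $N$. ∎

## 5 Summary and open questions

When its gain is bounded below by a constant, the committee attains the $O(d/m)$ error of random input learning while asking for only $O(d\log(em/d))$ labels on average. The resulting exponential bound is exact, up to a constant factor, for the high-low game in every dimension. Finite VC dimension is not needed for label efficiency: the same filter is within constant factors, in error and in queries, of the best scheme of yes/no questions.

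We have kept the assumptions of a correct prior, noiseless labels and a lower bound on the gain. Within this setting we do not know whether the exponent $c/d$ is attained when $c$ is small, or whether the factor $c^{-2}$ is needed when $d$ is much smaller than $\log(1/c)$. The exact best exponent in (6), as a function of both $c$ and $d$, is also open.

## References

[CAL90] D. Cohn, L. Atlas, and R. Ladner. Training connectionist networks with queries and selective sampling. *Advances in Neural Information Processing Systems*, 2, 1990.

[FSST93] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Information, prediction, and query by committee. *Advances in Neural Information Processing Systems*, 5, 1993.

[FSST97] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 28:133–168, 1997.

[Gil06] R. Gilad-Bachrach. *To PAC and Beyond*. PhD thesis, Hebrew University of Jerusalem, 2006.

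[GNT05] R. Gilad-Bachrach, A. Navot, and N. Tishby. Query by committee made real. *Advances in Neural Information Processing Systems*, 18, 2005.

[Han16] S. Hanneke. Refined error bounds for several learning algorithms. *J. Mach. Learn. Res.*, 17, 2016.

[HKS91] D. Haussler, M. Kearns, and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. In *Workshop on Computational Learning Theory*, pages 61–74, 1991.

[HY15] S. Hanneke and L. Yang. Minimax analysis of active learning. *J. Mach. Learn. Res.*, 16, 2015.

[KD94] T. Kawabata and A. Dembo. The rate-distortion dimension of sets and measures. *IEEE Trans. Inform. Theory*, 40, 1994.

[KMT93] S. R. Kulkarni, S. K. Mitter, and J. N. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 11, 1993.

[Sau72] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13:145–147, 1972.

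[SH16] S. Sabato and T. Hess. Interactive algorithms: from pool to stream. In *Conference on Learning Theory*, 2016.

[SOS92] H. S. Seung, M. Opper, and H. Sompolinsky. Query by committee. In *Workshop on Computational Learning Theory*, pages 287–294, 1992.

[TD17] C. Tosh and S. Dasgupta. Diameter-based active learning. In *International Conference on Machine Learning*, 2017.

[TD18] C. Tosh and S. Dasgupta. Structural query-by-committee. arXiv:1803.06586, 2018.

[YHC10] L. Yang, S. Hanneke, and J. Carbonell. Bayesian active learning using arbitrary binary valued queries. In *Algorithmic Learning Theory*, pages 50–58, 2010.
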